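# Convergent corrected phase-type series for heavy-tailed multi-server queues in a Markovian environment

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a convergent series for the delay distribution of the first-come-first-served MAP/G/c queue at every stable, non-integer load. The service-time law must have a density that is bounded away from zero on some interval. It must also be a possibly signed mixture of exponentials, up to an exponentially small remainder. This covers the finite-mean Pareto and Burr laws, the lognormal law and the heavy-tailed Weibull laws. Heavy-tailed customers need not be rare. The first term of the series comes from a suitable MAP/PH/c queue, and the partial sums converge geometrically, uniformly in the threshold. For power-like tails, such as Pareto and Burr, the same holds for the *relative* error. For the same service laws we prove that the delay distribution of the M/G/c queue is real-analytic in the arrival rate between consecutive integer loads. The uniform relative form of this analyticity fails at integer loads, and it can fail for infinitely differentiable densities outside our class.

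## 1. Introduction

Delay probabilities of a multi-server queue are hard to evaluate when service times are heavy-tailed. With one server and Poisson arrivals, the Pollaczek–Khinchine formula gives them as a convergent series. With several servers that formula is not available. In this paper we construct a convergent series for any number $c$ of servers, with customers arriving according to a Markovian Arrival Process (MAP).

For phase-type service times the delay distribution can be computed by matrix-analytic methods [4]. It is therefore common to replace the service-time law by a phase-type fit [6]. The resulting delay has an exponential tail, so its relative error tends to one as the threshold grows.

Vatamidou, Adan, Vlasiou and Zwart [17, 18] proposed a remedy for one server. They write the service-time law as $(1-\epsilon)F_p+\epsilon F_h$, with $F_p$ phase-type, $F_h$ heavy-tailed and $\epsilon$ small. Their *corrected phase-type approximation* consists of the first two terms of an expansion in $\epsilon$. For the MAP/G/1 queue, [18] identifies the correction term and announces, without proof, a relative error of order $\epsilon$ at the tail. Later developments include [2, 13]. These works rest on the explicit transforms of one-dimensional models.

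For several servers, the heavy-tailed theory is mainly asymptotic in the threshold. For renewal arrivals and non-integer load $\rho$, Foss and Korshunov [8] show that a large delay is caused by $\lceil c-\rho\rceil$ large service times, and they determine power-like tails up to constants. Exact asymptotics for two servers are in [7], and two servers at load one are treated in [5].

We ask whether the corrections can be continued until they give the exact answer, with several servers and without a small parameter. Suppose that the load is stable and not an integer, and that the service-time law has a density and is *admissible* in the sense of Definition 1. We prove the following.

- There is a phase-type base law whose corrected approximations converge geometrically to the true delay tail, uniformly in the threshold. For *power-like* laws, the relative error converges geometrically, again uniformly in the threshold (Theorem 3.4).
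- The delay tail is analytic under linear perturbations of the service-time law within the class of Definition 1. For Poisson input it is analytic in the arrival rate (Theorem 3.5 and Corollary 3.6).

We know of no earlier convergent expansion or analyticity theorem for heavy-tailed multi-server queues.

The idea is to bound the effect of inserting one customer. An exponential job with a large mean $y$ removes one server for a time of order $y$. At a non-integer load, every system with some servers removed has non-zero drift. We use this to show that the job changes the whole future occupation measure by $O(y)$ in total variation, whatever the current state. The constant does not depend on where the bulk of the service-time law is truncated. A finite mean therefore makes everything beyond a high truncation point a small perturbation.

The Neumann series that we sum goes back to Schweitzer [15]. Its usual convergence theory [9, 10] assumes geometric ergodicity, which heavy-tailed queues lack. Rhee and Glynn [14] obtain differentiability under weaker Lyapunov conditions. Our state description is a version of Sengupta's age process [16], and our comparison of two initial states is a form of shift-coupling [3].

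Section 2 presents the model and defines the series. Section 3 builds the base model, perturbs it and states the main theorems. Section 4 shows where analyticity breaks down, and Section 5 concludes. Appendix A studies the base model with servers removed, and Appendix B contains the remaining proofs. A running example illustrates the statements.

## 2. Presentation of the model

Customers arrive according to a MAP with a finite irreducible phase process and rate $\lambda>0$. They are served in order of arrival by $c$ identical servers. Service times are i.i.d. with law $G$, independent of the arrivals. The load is $\rho=\lambda\int x\,G(dx)$.

If $\rho<c$, the vector of workloads seen by arriving customers has a stationary version [11, 12]. Its smallest coordinate is the delay $W$. We write
$$\psi_G(t)=\mathbb P(W>t),\qquad \bar G(t)=G((t,\infty)),\qquad I_G(t)=\int_t^\infty \bar G(x)\,dx,\qquad d=\lceil c-\rho\rceil .$$
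The symbols $C$ and $\kappa$ denote positive constants that may change from line to line. They never depend on $t$.

### 2.1 Preliminaries

Let $E_y$ be the exponential law with mean $y$.

**Definition 1.** The class $\mathcal A$ consists of the finite signed measures on $[0,\infty)$ of the form
$$\Delta=M+\int_{(1,\infty)}E_y\,\eta(dy), \tag{1}$$
where $M$ and $\eta$ are signed measures, $\int y\,|\eta|(dy)<\infty$, and $\int e^{\gamma x}|M|(dx)<\infty$ for some $\gamma>0$. A probability law $G\in\mathcal A$ is

- *admissible* if it dominates a positive multiple of Lebesgue measure on some interval;
- *power-like* if $\eta\ge0$ and $0<I_G(t)\le C\,I_G(2t)$ for all $t\ge 0$.

Each measure comes with a fixed representation (1), and these are combined linearly. Phase-type and compactly supported laws have $\eta=0$. For a parameter $p\ge1$ we put
$$\varphi_t(y)=\min(1,y/t)^p\quad(\varphi_0\equiv1),\qquad b_\Delta(t)=\int y\,\varphi_t(y)\,|\eta|(dy).$$

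**Remark 1.** The following laws belong to $\mathcal A$; see Appendix B.

- Finite-mean laws with a completely monotone density. Examples are the Weibull laws of shape below one and the law from [1] that is used in the experiments of [18].
- Laws whose tail is, for large $x$, an absolutely convergent series $\sum_n a_nx^{-\alpha_n}$ with $a_0>0$ and $1<\alpha_0<\alpha_1<\cdots$. These are power-like. They include the finite-mean Pareto, Burr, log-logistic, Fréchet and inverse gamma laws.
- The lognormal laws.

All the named examples are admissible.

The next two lemmas turn absolute error bounds into relative ones.

**Lemma 2.1.** *If $G$ is power-like and $p$ is large enough, then $(1+t)^{-p}+b_G(t)\le C I_G(t)$.*

**Lemma 2.2.** *Let $G$ have load below $c$. Suppose that $\lambda\int (x\wedge \ell)\,G(dx)\ge c-j+\gamma$ for some $j\in\{1,\dots,c\}$ and $\ell,\gamma>0$. Then*
$$\psi_G(t)\ge\kappa\min\{1,I_G(C(1+t))\}^j,$$
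*where $\kappa$ and $C$ depend only on the MAP, $c$, $\ell$ and $\gamma$. In particular, $\psi_G\ge\kappa I_G^d$ for power-like $G$.*

*Proofs.* See Appendix B.

***Running example.*** Take three servers, Poisson arrivals and $\bar G(x)=(1+x)^{-2}$. This law has mean one and infinite variance. It is the mixture of the $E_y$ with weights $y^{-3}e^{-1/y}dy$ on $(0,\infty)$, and $I_G(t)=(1+t)^{-1}$. So it is admissible and power-like. For $\lambda=3/2$ we have $d=2$. ■

### 2.2 Construction of the corrected phase-type series

Let $F$ be a phase-type law. We move from $F$ to $G$ along a straight line and set
$$\theta_n(t)=\frac1{n!}\,\frac{d^n}{dz^n}\,\psi_{(1-z)F+zG}(t)\Big|_{z=0+}. \tag{2}$$
The existence of these derivatives is part of what we prove.

**Approximation 1.** The corrected phase-type approximation of order $n$, with base $F$, is $\widehat\psi_n=\theta_0+\dots+\theta_n$.

The term $\theta_0=\psi_F$ is the ordinary phase-type approximation. If $c=1$, $G=(1-\epsilon)F_p+\epsilon F_h$ and $F=F_p$, then $\widehat\psi_1$ is the corrected replace approximation of [18] for the waiting time.

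To show that $\widehat\psi_n\to\psi_G$ for a suitable $F$, we treat both $F$ and $G$ as perturbations of a truncated version of $G$.

## 3. Corrected phase-type series

In Sections 3.1–3.3 we fix $p\ge 1$ and an admissible $G$ with non-integer load $\rho<c$. We also fix $0<s_0<s_1$ such that $G$ dominates a multiple of Lebesgue measure on $[s_0,s_1]$. Constants may depend on these data and on the MAP. They do not depend on the state, or on the parameters $L\ge L_0$ and $h>0$ introduced below.

### 3.1 Truncated base model

Let $B_L$ be $G$ conditioned on $[0,L]$. The *base model* is the queue with service-time law $B_L$. For $\Delta\in\mathcal A$, put $\Delta^L=\Delta-\int_{(L,\infty)}E_y\,\eta(dy)$ and
$$\|\Delta\|_L=L\sup_{x\ge0}e^{x/L}|\Delta^L|([x,\infty))+\int_{(L,\infty)}y\,|\eta|(dy). \tag{3}$$
This is finite for large $L$, and it bounds $\int x\,|\Delta|(dx)$.

**Lemma 3.1.** *We have $\|G-B_L\|_L\to0$ as $L\to\infty$. If $G$ has a density, then for each $L$ there are phase-type laws $F$ with $\|F-B_L\|_L$ arbitrarily small.*

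*Proof.* See Appendix B.

We now give a Markov description of the base model that leaves room for inserted customers.

**Marks.** Each server carries a *mark*, which is the conditional law of its remaining service time. An idle server carries $\delta_0$. Given the marks, the remaining times are independent.

A mark is *heavy* if it is $E_y$ with $y>L$. It is *light* if it is a law $H$ with
$$\bar H(a+u)\le 3e^{-u/L}\bar H(a)\qquad\text{for all }a,u\ge0.$$
Ageing leaves a heavy mark unchanged and keeps a light mark light. A light mark has mean at most $3L$.

In the base model, a service time $S\le L$ is revealed when the service starts, so the customer receives the light mark $\delta_S$. Other marks can come only from the initial state.

**States.** A state is $x=(w,i,\zeta)$, where $\zeta$ is the unordered list of marks and $w\ge0$ is the *level*. At time $u$ the arrival process has been *read* up to time $u-w$, where it is in phase $i$. All customers who arrived by then have started service, and nothing is known about later arrivals. The state evolves as follows.

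- While all servers are busy, reading is suspended and $w$ grows at unit rate.
- When a server is idle and $w>0$, we read on instantaneously. The level decreases continuously until an arrival is found or $w=0$.
- When a server is idle and $w=0$, we read in real time.

A customer who is found starts service at once, and its delay is the current level. This is the first-come-first-served discipline. Starting from level $w$, the level at time $u$ is
$$w_u=w+u-(\text{length of the arrival process read by time }u). \tag{4}$$

We run this process $Z$ on a clock that counts instantaneous reading as well as real time. It is then a piecewise deterministic strong Markov process with a continuous level. Stopping times and the word "before" refer to this clock, but durations are measured in real time. At a fixed real time $u$, the state $Z_u$ is taken after all instantaneous reading.

Let $X_n$ be the state in which the $n$th new customer is found, just before it receives its mark. If $x$ has an idle server, $x\oplus\tau$ is the state after that server receives the mark $\tau$.

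Fix a phase $i_0$ that can be entered at an arrival. Let $o$ be the state with level $0$, phase $i_0$ and all servers idle, and let $\sigma_o$ be its hitting time. The chain $(X_n)$ has transition kernel $P$. Its normalized expected occupation measure over a regeneration cycle at $o$ is an invariant law, which we call $\pi_0$.

### 3.2 Perturbation of the base model by one customer

Fix $t\ge0$ and $h>0$. If a state $x$ has level $w$ and its heavy marks have means $J=(y_1,\dots,y_j)$, we give it the weight
$$\omega(x)=\omega_J(w)=\varphi_t(L+w)^d+\sum_{I\subset\{1,\dots,j\},\ |I|\le d}h^{\,d-|I|}\prod_{l\in I}\varphi_t(y_l). \tag{5}$$
The first term dominates $\mathbf 1\{w>t\}$. The sum records how many of the $d$ jobs needed for a delay of order $t$ are already present, with a factor $h$ for each missing one. The weight is bounded, and it is at least $h^d$.

**Proposition 3.2.** *Let $|f|\le\omega$, and let $g(x)$ be the expected sum of $f(X_n)$ over the customers who start service before $\sigma_o$. For every state $x$ with an idle server,*
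$$|g(x\oplus\tau)-g(x)|\le\begin{cases}CL\,\omega(x),&\tau\text{ light},\\ Cy\,\big(1+\varphi_t(y)/h\big)\,\omega(x),&\tau=E_y\text{ heavy}.\end{cases}$$
*Moreover, $\pi_0\omega\le C\omega_\emptyset(0)=C(\varphi_t(L)^d+h^d)$.*

*Proof.* See Appendix B.

This is the central estimate. The function $g$ can grow linearly with the level, and $f$ need not be continuous. Even so, apart from the weight, the cost of one customer does not depend on the state.

### 3.3 Delay distribution of the perturbed model

**Proposition 3.3.** *There are $\delta>0$, $L_0$ and $C$ with the following property. Let $L\ge L_0$, and let $\Delta_1,\Delta_2\in\mathcal A$ have total mass zero and finite norms (3). For each $t\ge 0$ there is a holomorphic function $\Psi_t$ on*
$$\{z\in\mathbb C^2:\ |z_1|\,\|\Delta_1\|_L+|z_2|\,\|\Delta_2\|_L<\delta\}$$
*such that*
$$|\Psi_t(z)|\le C\big(\varphi_t(L)+|z_1|b_{\Delta_1}(t)+|z_2|b_{\Delta_2}(t)\big)^d.$$
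*If $z$ is a real point of this set and $G_z=B_L+z_1\Delta_1+z_2\Delta_2$ is a probability law, then its load is below $c$ and $\Psi_t(z)=\psi_{G_z}(t)$.*

*Proof.* See Appendix B.

Since $\delta$ does not depend on $L$, Lemma 3.1 places $G$ itself inside the domain of convergence.

### 3.4 Convergence and analyticity

**Theorem 3.4.** *Let $G$ be admissible and have a density, and suppose that $\rho<c$ is not an integer. For every $R>1$ and $p\ge1$ there are a phase-type law $F$ and a constant $C$ such that all the derivatives (2) exist and*
$$|\psi_G(t)-\widehat\psi_n(t)|\le CR^{-n}\big((1+t)^{-p}+b_G(t)\big)^d,\qquad n\ge0,\ t\ge0. \tag{6}$$
*In particular, $\psi_G=\sum_{n\ge0}\theta_n$, uniformly in $t$. If $G$ is also power-like, then $F$ can be chosen so that*
$$\sup_{t\ge0}\left|\frac{\widehat\psi_n(t)}{\psi_G(t)}-1\right|\le CR^{-n},\qquad n\ge0. \tag{7}$$

*Proof.* See Appendix B.

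By integration, (7) gives the same relative error for every finite moment of $W$.

**Remark 2.** The terms require only phase-type queues when $G$ is completely monotone. If $G=\int E_y\,\eta(dy)$ for a probability law $\eta$ on $(0,\infty)$, then
$$\theta_n(t)=\frac1{n!}\int\!\cdots\!\int\frac{\partial^n}{\partial z_1\cdots\partial z_n}\,\psi_{F+\sum_jz_j(E_{y_j}-F)}(t)\Big|_{z=0+}\eta(dy_1)\cdots\eta(dy_n). \tag{8}$$
The integrand refers to a MAP/PH/c queue with $n$ more service phases than $F$. Formula (8) is proved in Appendix B.

**Theorem 3.5.** *Let $G$ be admissible, with non-integer load $\rho<c$. Let $\Delta\in\mathcal A$ have total mass zero, and let $p\ge1$. There are $r>0$, $C$ and holomorphic functions $\Psi_t$ on $\{|z|<r\}$ such that*
$$|\Psi_t(z)|\le C\big((1+t)^{-p}+b_G(t)+|z|\,b_\Delta(t)\big)^d,$$
*and $\Psi_t(z)=\psi_{G+z\Delta}(t)$ whenever $z\in(-r,r)$ and $G+z\Delta$ is a probability law. If $G$ is power-like, $|\eta_\Delta|\le C\eta_G$ and $p$ is large enough, then $|\Psi_t(z)|\le C\psi_G(t)$.*

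**Corollary 3.6.** *Let $\psi_v(t)$ be the delay tail in one of the following families.*

*(a) Arrivals are Poisson with rate $v$, and $G$ is admissible.*

*(b) The MAP is fixed and the service-time law is $(1-v)F_p+vF_h$, where $0<v<1$, $F_p$ is phase-type and $F_h$ is a probability law in $\mathcal A$.*

*Suppose that the load at $v_0$ is below $c$ and not an integer. Then the functions $v\mapsto\psi_v(t)$ extend holomorphically to a disc about $v_0$ that does not depend on $t$.*

*If $G$, respectively $F_h$, is power-like, the disc can be chosen so that $|\psi_v(t)|\le C\psi_{v_0}(t)$ on it. In that case*
$$|\partial_v^n\psi_{v_0}(t)|\le C^{n+1}n!\,\psi_{v_0}(t)\qquad\text{for all }n\text{ and }t.$$

*Proofs.* See Appendix B.

**Remark 3.** The small-$\epsilon$ regime of [18] is the endpoint $v=0$ of family (b). Let $F_h$ be power-like and let $F_p$ have non-integer load below $c$. Theorem 3.5 at $G=F_p$ bounds $\Psi_t$ by $CI_{F_h}(t)^d$. Lemma 2.2 gives $\psi_\epsilon(t)\ge\kappa\epsilon^dI_{F_h}(t)^d$ for small $\epsilon$. Hence the Taylor polynomial of degree $n$ at zero has relative error at most $C(\epsilon/r)^{n+1-d}$, uniformly in $t$ and $n$. The case $c=n=1$ is the estimate announced in [18], for power-like $F_h$.

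***Running example (continued).*** At $\lambda=3/2$ the delay tail is of order $(1+t)^{-2}$. It is the sum of the terms (8), with relative error at most $CR^{-n}$ at all thresholds, and the same holds for the mean delay. As a function of $\lambda$, the tail is analytic on $(0,1)$, $(1,2)$ and $(2,3)$. ■

## 4. Limits of the expansion

We first show that the relative form of Corollary 3.6 cannot hold at an integer load. No polynomial in the parameter can replace it there.

**Proposition 4.1.** *Consider a power-like family from Corollary 3.6. In case (b), assume that $F_p$ and $F_h$ have different means. Suppose that the load at $v_0$ is an integer $k\in\{1,\dots,c-1\}$. Let $q_t$, $t\ge0$, be any polynomials of bounded degree. Then every neighbourhood of $v_0$ contains a $v$ with*
$$\limsup_{t\to\infty}|q_t(v)/\psi_v(t)-1|\ge1.$$

For two servers, the class $\mathcal A$ cannot be replaced by a smoothness assumption.

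**Proposition 4.2.** *Let $c=2$ and let arrivals be Poisson with rate $v$. Let $G$ have a $C^\infty$ density that equals $x^{-\alpha-1}K_0(\log x)$ for large $x$. Here $\alpha>1$, and $K_0$ is positive, periodic and nowhere analytic. Suppose that the load at $v_0$ lies in $(1,2)$. Then there is no disc about $v_0$ to which all the functions $v\mapsto\psi_v(t)$ extend holomorphically with modulus at most $C\psi_{v_0}(t)$.*

*Proofs.* See Appendix B.

## 5. Conclusions

For admissible service-time densities and stable non-integer loads, corrected phase-type approximations are the partial sums of an exact series for the MAP/G/c queue. For power-like tails, their relative error decays geometrically at all thresholds simultaneously.

Some questions remain. For lognormal and Weibull laws we prove the absolute bound (6), but no relative bound. We have no series at integer loads. Our constants are not explicit, and we have not bounded the number of phases of $F$ or studied the numerical cost of (8).

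## Appendix A. Results on the base model with fewer servers

While a server holds a heavy job, the other servers behave as if it had been removed. In this appendix the base model therefore has $k$ servers, $0\le k\le c$. It starts from a state of level $w$ whose marks are all light. We use the following notation.

- The $n$th new customer arrives at time $T_n-w$, starts service at time $u_n$ and has service time $S_n$.
- $N(u)$ is the number of service starts in $[0,u]$.
- $Y$ is the sum of the initial remaining service times, so $\mathbb EY\le3cL$.
- $\sigma_a$ is the first passage time to level $a$, and $o$ is the empty state of the $k$-server system.
- $m(\ell)=\int_{(\ell,\infty)}x\,G(dx)$, which tends to zero as $\ell\to\infty$.

We use standard facts about a MAP, valid uniformly in the initial phase. For each $j\ge1$ and $\gamma>0$,
$$\mathbb ET_n^j\le C_jn^j,\qquad \mathbb P(|T_n-n/\lambda|>\gamma n)\le Ce^{-\kappa n}.$$
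The mean number of arrivals in time $u$ is at most $\lambda u+C$. We also use that $B_L$ is stochastically smaller than $G$, dominates $G$ on $[s_0,s_1]$, and tends to $G$ in total variation.

**Lemma A.1.** *For every $j\ge1$, $\ \mathbb EN(u)^j+\mathbb E|w_u-w|^j\le C_j(1+u)^j$.*

*Proof.* At most $c(1+u/s_0)$ customers with $S_n\ge s_0$ can start in $[0,u]$. Let $N^*$ be the first index at which the number of such customers exceeds this bound. Then $N(u)<N^*$, whatever the initial marks are. The variable $N^*$ is negative binomial, with success probability bounded below, and it is independent of the arrivals. By (4), $|w_u-w|\le u+T_{N^*}$. ∎

**Lemma A.2.** *Let $k\ge1$ and $A\ge1$. Let $\sigma$ be one of the following times:*

1. *$\sigma_a$ with $w\le a\le w+AL$, if $k<\rho$;*
2. *$\sigma_a$ with $(w-AL)^+\le a\le w$, if $k>\rho$;*
3. *$\sigma_o$, if $k>\rho$ and $w\le AL$.*

*Then $\mathbb P(\sigma>u)\le Ce^{-\kappa u/L}$ and $\mathbb E\sigma^j+\mathbb EN(\sigma)^j\le C_jL^j$, with constants that depend on $A$. If $k>\rho$, then also $\mathbb P(w_u>w+v)\le Ce^{-\kappa v/L}$ for all $u,v\ge 0$.*

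*Proof.* The moment bounds follow from the tail bound. Indeed,
$$N(\sigma)^j\le\sum_{n\ge1}N(nL)^j\,\mathbf 1\{\sigma\ge(n-1)L\},$$
and we apply the Cauchy–Schwarz inequality and Lemma A.1.

*Case 1.* Choose $\ell$ and $L_0$ so that $\lambda\mathbb E(S_1\wedge\ell)-k$ is bounded below by a positive constant. At time $u_n$, at most $k$ earlier customers are unfinished. So the delay $W_n=w+u_n-T_n$ satisfies
$$W_n\ge w+\frac1k\sum_{l<n}(S_l\wedge\ell)-\ell-T_n .$$
For $n\ge CL$, Hoeffding's inequality shows that $W_n\ge a$ and $T_n\le2n/\lambda$, except with probability $Ce^{-\kappa n}$. On this event (4) gives $\sigma_a\le AL+2n/\lambda$.

*Case 2.* Take $\gamma>0$ with $(1+2\gamma)\rho<k$. Put $u_*=A_0L$ and $n=\lceil(1+2\gamma)\lambda u_*\rceil$, and consider the event
$$Y+S_1+\dots+S_n<ku_*,\qquad T_n\ge(1+\gamma)u_* .$$
By Markov's inequality and the weak law of large numbers for $G$, its probability tends to one as $A_0\to\infty$. The convergence is uniform in $L$ and in the state.

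Suppose that this event occurs and the level stays positive on $[0,u_*]$. Then all servers work throughout, so $N(u_*)>n$, and (4) gives $w_{u_*}\le w-\gamma u_*$. In all cases $w_{u_*}\le w+u_*$. Hence, for a fixed large $A_0$,
$$\mathbb E\big[e^{(w_{u_*}-w)/u_*};\ \sigma_0>u_*\big]\le\vartheta<1 .$$
Iteration gives $\mathbb P(\sigma_a>ju_*)\le\vartheta^je^{(w-a)/u_*}$, which settles Case 2.

If $\sigma_0\le u_*$, then $w_{u_*}\le u_*$. So $\mathbb Ee^{w_{u_*}/u_*}\le\vartheta e^{w/u_*}+e$. Iterating gives $\sup_u\mathbb Ee^{w_u/u_*}\le Ce^{w/u_*}$, which proves the last assertion of the lemma.

*Case 3.* Start at level $0$. The expected total busy time of the servers in $[0,u]$ is at most $CL+\rho u$. So the expected time with an idle server is at least $(1-\rho/k)u-CL$. The expected time during which some job in service has remaining time above $\ell$ is at most $CL+C(1+u)m(\ell)$.

Choose $\ell$ large, and then $u=A_1L$ with $A_1$ large. At some deterministic time in $[0,u]$, with probability at least $\kappa$, the level is zero and all remaining times are at most $\ell$.

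From there, $o$ is reached in bounded time with probability at least $\kappa$. It suffices that the MAP makes no transition for time $\ell$, then moves to $i_0$ with holding times in $[s_1,2s_1]$, and then stays there for time $s_1$, while all new service times are at most $s_1$.

If this trial fails, the level is at most $CL$, and Case 2 controls the return to level $0$. A geometric number of trials gives the claim. ∎

**Lemma A.3.** *There are $A\ge 1$ and $\kappa>0$ with the following property. Let $k\ge1$. Put $a=w+AL$ if $k<\rho$. Put $a=w-AL$ if $k>\rho$, and assume then that $a\ge0$. For any two initial states of level $w$, the two laws of $Z_{\sigma_a}$ have a common component of mass at least $\kappa$.*

*Proof. Step 1: most levels are reached with short jobs in service.* Let $\ell\ge1$. Call a level $v$ between $w$ and $a$ *bad* if, at $\sigma_v$, some job in service has actual remaining time above $\ell$. We claim that the expected Lebesgue measure of the bad levels is at most
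$$C_1L+C_1m(\ell)\,\mathbb EN(\sigma_a), \tag{9}$$
with $C_1\ge1$ independent of $A$ and $\ell$.

Suppose that $k<\rho$. The level rises at most at unit speed. So the measure of the bad levels is at most the time spent with such a job in service before $\sigma_a$. This time is at most
$$Y+\sum S_n\mathbf 1\{S_n>\ell\},$$
where the sum runs over the customers who start before $\sigma_a$. Wald's identity gives (9).

Suppose that $k>\rho$. Each new level is reached while an interarrival time is being read. That time has conditional mean at most $C$, given the past and all remaining service times. During a service of length $S$, the number of interarrival times read is at most one plus the number of later service starts. By the proof of Lemma A.1, its conditional mean is at most $C(1+S)$. We sum over the initial jobs and over the new jobs longer than $\ell$. Wald's identity again gives (9).

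Take $A=20C_1$. By Lemma A.2, we can then take $\ell$ so large that (9) is at most $AL/10$. Now average over the middle half of the interval between $w$ and $a$. We find a level $v$ in it that is bad with probability at most $2/5$ for each of the two initial states.

*Step 2: a common component.* Restart the clock at $\sigma_v$, and suppose that all remaining times are at most $\ell$. Let $n_0$ be the number of phases. Consider the integers $N$ for which the phase just after the $N$th arrival can be $i_0$. By irreducibility, they include an infinite arithmetic progression whose first term and difference are at most $n_0$.

Fix $n_1\ge n_0$ and $\Lambda$ with
$$(n_1+n_0)s_0+\ell+1\le\Lambda\le n_1s_1-s_0-2 .$$
Choose $n\in[n_1,n_1+n_0]$ so that $N=n+(k-1)n_1$ lies in that progression. We may let each server draw its service times from its own i.i.d. sequence. Consider the following event.

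- We have $T_N\le1$, and the phase just after the $N$th arrival is $i_0$.
- The first $n$ new service times of one server, and the first $n_1$ of every other server, lie in $[s_0,s_1]$.
- If each server works without interruption, the last of these services ends in $(\Lambda+T_N,\ \Lambda+T_N+s_0)$.

Take $L_0$ with $AL_0/4>\Lambda+2$. On this event the level stays in $[v-1,v+\Lambda+1]$ until time $\Lambda+T_N$. So no server idles, and level $a$ is not reached. By that time exactly $N$ customers have started. By (4), the state is then
$$(v+\Lambda,\ i_0,\ \{\delta_{r_1},\dots,\delta_{r_k}\}),\qquad r\in(0,s_0)^k .$$

The $j$-fold convolution of Lebesgue measure on $[s_0,s_1]$ has a density bounded below on $[js_0+1,js_1-1]$. So, on the event, $r$ has a sub-probability density at least $\kappa$ on $(0,s_0)^k$. This bound does not depend on $L$ or on the state at $\sigma_v$.

Both processes therefore reach a common measure of mass at least $\kappa$, at stopping times before $\sigma_a$. The strong Markov property completes the proof. ∎

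## Appendix B. Proofs

### B.1 The effect of one customer

Let $J$ be a list of heavy means. Put
$$k=c-|J|,\qquad \mu=\sum_l\frac1{y_l}\le \frac cL,\qquad q=pd .$$
The weight $\omega_J$ is nondecreasing. Directly from (5),
$$\omega_J(w+v)\le(1+v/L)^q\omega_J(w),\qquad \omega_{J\setminus l}\le\omega_J\le\big(1+\varphi_t(y_l)/h\big)\,\omega_{J\setminus l}. \tag{10}$$
In the $k$-server system of Appendix A we also have
$$\big(\mathbb E\,\omega_J(w_u+1)^2\big)^{1/2}\le C(1+\mu u)^q\,\omega_J(w). \tag{11}$$

If $k>\rho$, (11) follows from (10) and the last assertion of Lemma A.2. If $k<\rho$, then $|J|\ge d$. We use $w_u\le w+u$ and
$$\varphi_t(L+w+u+1)^d\le C\varphi_t(L+w)^d+C(1+\mu u)^q\varphi_t(1/\mu)^d .$$
Since $1/\mu\le y_l$ for every $l$, the factor $\varphi_t(1/\mu)^d$ is at most any term of (5) with $|I|=d$. This proves (11).

For a function $g$ of light $k$-server states, let $[g]_J$ be the smallest constant such that
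$$|g(x)-g(x')|\le[g]_J\,(L+|w-w'|)\,\omega_J(w\vee w')$$
for all states $x,x'$, with levels $w,w'$.

**Lemma B.1.** *Let $k\ge1$ and $|f_1|,|f_2|\le\omega_J$. If $J\neq\emptyset$, put*
$$g(x)=\mathbb E_x\Big[\sum_ne^{-\mu u_n}f_1(X_n)+\int_0^\infty e^{-\mu u}f_2(Z_u)\,du\Big].$$
*If $J=\emptyset$, let $g(x)$ be the expected sum of $f_1(X_n)$ before $\sigma_o$. Then $[g]_J\le C$. If $J\ne\emptyset$, then also $|g|\le C\omega_J/\mu$.*

*Proof.* By Lemma A.1, the absolute rewards in $(j,j+1]$ have conditional mean at most $C\omega_J(w_j+1)$. Those at time zero have mean at most $C\omega_J(w)$. Summing with (11) gives $|g|\le C\omega_J/\mu$ when $J\neq\emptyset$. When $J=\emptyset$, repeated use of Lemma A.2 shows that $g$ is finite.

Let $\sigma$ be one of the times in Lemma A.2. If $J=\emptyset$, it does not come after $\sigma_o$. Up to $\sigma$ the level is at most $w+\sigma$, and $1-e^{-\mu\sigma}\le\mu\sigma$. So the strong Markov property, (10) and Lemma A.2 give
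$$|g(x)-\mathbb E_xg(Z_\sigma)|\le C\,\mathbb E_x\big[(\sigma+N(\sigma))\,\omega_J(w+\sigma)\big]\le CL\,\omega_J(w). \tag{12}$$

Let $\operatorname{osc}(w)$ be the oscillation of $g$ over the states of level $w$. By (12) and Lemma A.3,
$$\operatorname{osc}(w)\le CL\,\omega_J(w)+(1-\kappa)\operatorname{osc}(w\pm AL),$$
with the plus sign if $k<\rho$, and the minus sign if $k>\rho$ and $w\ge AL$.

If $k<\rho$, then $J\ne\emptyset$ and $g$ is bounded. We iterate upwards and use (10). If $k>\rho$, we iterate downwards until the level is below $AL$, and there apply (12) with $\sigma=\sigma_o$. In both cases
$$\operatorname{osc}(w)\le CL\,\omega_J(w).$$

Finally, let $|w-w'|\le L$. Run one of the two states, in the direction of the drift, until it reaches the level of the other. Then (12) and the bound on the oscillation give $|g(x)-g(x')|\le CL\,\omega_J(w\vee w')$. Chaining such steps proves $[g]_J\le C$. ∎

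**Proof of Proposition 3.2.** The expected number of service starts before $\sigma_o$ is at most
$$C\Big(L+w+\sum_ly_l\Big). \tag{13}$$
To see this, wait until all heavy jobs have ended, and then apply Lemma A.2 repeatedly. In particular, $g$ is finite.

Write $g_J(x)$ for the value of $g$ when the heavy means are $J$ and $x$ is the state of the other $k$ servers. Let $x^+$ be $x$ with one idle server added. We prove by induction on $|J|$ that
$$[g_J]_J\le C,\qquad |g_J(x)-g_{J\setminus l}(x^+)|\le Cy_l\,\omega_J(w). \tag{14}$$
For $J=\emptyset$ this is Lemma B.1.

Let $J\ne\emptyset$. The first heavy job ends at an exponential time $\xi$ of rate $\mu$, independent of the $k$-server system. The state $o$ cannot be visited earlier. Define
$$\mathcal R_\mu f(x)=\mathbb E_x\int_0^\infty e^{-\mu u}f(Z_u)\,du,\qquad \tilde g(x)=\sum_l\frac1{\mu y_l}\,g_{J\setminus l}(x^+).$$
Then
$$g_J=g^0+\mu\mathcal R_\mu\tilde g,$$
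where $g^0$ is the expected reward before $\xi$. If $k\ge1$, Lemma B.1 gives $[g^0]_J\le C$ and $|g^0|\le C\omega_J/\mu$. If $k=0$, then $g^0=0$. The induction hypothesis and (10) give $[\tilde g]_J\le C$.

*The first bound in (14).* If $k=0$, then $g_J(w,i)=\mathbb E\,\tilde g(w+\xi,i)$, and the bound follows from (11).

If $k\ge1$, put $D=L^{-1}\mathcal R_{1/L}\tilde g-\tilde g$. Lemma A.1 and (10) give $|D|\le CL\,\omega_J$, and hence $[D]_J\le C$. The resolvent identity gives
$$\mu\mathcal R_\mu\tilde g=\tilde g+D+\mathcal R_\mu\big((L^{-1}-\mu)D\big).$$
Since $|(L^{-1}-\mu)D|\le C\omega_J$, Lemma B.1 applies to the last term. So $[g_J]_J\le C$.

*The second bound in (14).* By Lemma A.1, (11) and the Cauchy–Schwarz inequality,
$$|g_J(x)-\tilde g(x)|\le|g^0(x)|+C\,\mathbb E_x\big[(L+|w_\xi-w|)\,\omega_J(w\vee w_\xi)\big]\le C\omega_J(w)/\mu .$$
For $l'\ne l$, compare both $g_{J\setminus l'}(x^+)$ and $g_{J\setminus l}(x^+)$ with $g_{J\setminus\{l,l'\}}(x^{++})$. By induction they differ by at most $C(y_l+y_{l'})\,\omega_J(w)$. Averaging over $l'$ with weights $1/(\mu y_{l'})$ gives
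$$|\tilde g(x)-g_{J\setminus l}(x^+)|\le C(y_l+c/\mu)\,\omega_J(w).$$
Since $1/\mu\le y_l$, this completes the induction.

The first bound in (14) proves the proposition for light $\tau$. The second, together with (10), proves it for heavy $\tau$.

It remains to bound $\pi_0\omega$. Start from $o$. By Lemma A.1 and (11) with $J=\emptyset$, the expected sum of $\omega(X_n)$ over any unit time interval is at most $C\omega_\emptyset(0)$. By the renewal-reward theorem, its long-run average is $\lambda\,\pi_0\omega$. ∎

### B.2 The series

**Proof of Proposition 3.3.** *Step 1: representation by marks.* Let $\Delta$ be $\Delta_1$ or $\Delta_2$, and put $a=\sup_xe^{x/L}|\Delta^L|([x,\infty))$. The two measures $(\Delta^L)^\pm+aE_L$ have tails between $ae^{-x/L}$ and $2ae^{-x/L}$. They are therefore multiples of light marks, with coefficients at most $2a$. (An atom at zero is split off as the mark $\delta_0$.) Their difference is $\Delta^L$.

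So $\Delta=\int\tau\,\widetilde\Delta(d\tau)$ for a signed measure $\widetilde\Delta$ on marks, of total mass zero. Its light part has total variation at most $4a$. Its heavy part is $\eta$ restricted to $(L,\infty)$.

*Step 2: a bounded kernel.* Let $U(x,\cdot)$ be the expected occupation measure of $(X_n)$ before $\sigma_o$, and let $|U(x)|$ be its total mass. Define
$$V_j(x,\cdot)=\int\widetilde\Delta_j(d\tau)\,\big[U(x\oplus\tau,\cdot)-|U(x\oplus\tau)|\,\pi_0\big].$$
The integral converges in total variation by (13).

If $|f|\le\omega$, then $|f-\pi_0f|\le C\omega$, because $\omega\ge\omega_\emptyset(0)$. We apply Proposition 3.2 to $f-\pi_0f$ and use that $\widetilde\Delta_j$ has mass zero. This gives
$$|V_jf|\le C_0\big(\|\Delta_j\|_L+b_{\Delta_j}(t)/h\big)\,\omega .$$

Take $\delta\le1/(4C_0)$, and so small that $\rho+\lambda\delta<c$. Then every probability law $G_z$ in the statement has load below $c$. Put $V_z=z_1V_1+z_2V_2$ and
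$$h=\varphi_t(L)+\delta^{-1}\big(|z_1|b_{\Delta_1}(t)+|z_2|b_{\Delta_2}(t)\big).$$
Then $V_z$ has norm at most $1/2$ in the $\omega$-weighted supremum norm. So
$$\pi_z=\sum_{n\ge0}\pi_0V_z^n \tag{15}$$
is a finite complex measure, with $|\pi_z|\omega\le2\pi_0\omega\le Ch^d$.

We define $\Psi_t(z)=\pi_z\{w>t\}$. It satisfies the stated bound. The series (15) does not depend on $h$. Fixing a large $h$ shows that it converges locally uniformly in $z$, so $\Psi_t$ is holomorphic.

*Step 3: invariance.* Let $\nu$ be the law of $X_1$ when the process starts from $o$. The first customer found after $\sigma_o$ is found in a state with law $\nu$. Telescoping therefore gives
$$U(x,\cdot)(I-P)=\mathbb P_x(X_1\in\cdot)-\nu .$$
Hence $V_z(I-P)=P_z-P$, where
$$P_z(x,\cdot)=P(x,\cdot)+\sum_jz_j\int\widetilde\Delta_j(d\tau)\,\mathbb P_{x\oplus\tau}(X_1\in\cdot).$$
From $\pi_z=\pi_0+\pi_zV_z$ and $\pi_0P=\pi_0$ we obtain $\pi_zP_z=\pi_z$. Since $V_z1=0$, the measure $\pi_z$ has total mass one.

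*Step 4: identification.* For a state $x=(w,i,\zeta)$ with an idle server, draw independent remaining times $Y_1,\dots,Y_c$ from the marks. Let $\Phi(x,\cdot)$ be the joint law of $i$ and the ordered vector $(w+Y_l)_{l\le c}$. This is the workload vector seen on arrival by the customer who is about to start. Its smallest coordinate is $w$.

Giving this customer the mark $\tau$, and waiting until the next customer is found, performs one step of the Kiefer–Wolfowitz recursion with service-time law $\tau$. By linearity, $P_z\Phi=\Phi K$, where $K$ is the kernel of the workload vector and phase for the law $G_z$.

If $z$ is real and $G_z$ is a probability law, $\pi_z\Phi$ is thus a finite signed invariant measure of $K$, of mass one. Its positive and negative parts are also invariant. The zero vector with phase $i_0$ can be reached from every state through long interarrival times. So $K$ has only one invariant probability law. Hence $\pi_z\Phi$ is that law, and $\Psi_t(z)=\psi_{G_z}(t)$. ∎

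**Proof of Lemma 3.1.** On $[0,L]$, the total variation of $(G-B_L)^L$ is at most $\bar G(L)+|\eta|((L,\infty))$. On $(L,\infty)$ this measure equals $M+\int_{(1,L]}E_y\,\eta(dy)$. For $x\ge L\ge1/\gamma$, its total variation on $(x,\infty)$ is at most
$$e^{1-x/L}\Big(Ce^{-\gamma L}+\int e^{-L/y}|\eta|(dy)\Big).$$
The quantities $\bar G(L)$, $|\eta|((L,\infty))$ and $\int e^{-L/y}|\eta|(dy)$ are all $o(1/L)$. For the last one, write $Le^{-L/y}=y\,(L/y)e^{-L/y}$ and use dominated convergence. The second term of (3) also tends to zero. This proves the first claim.

For the second claim it suffices to make $\int e^{x/L}|F-B_L|(dx)$ small. We may first replace the density of $B_L$ by a continuous, compactly supported probability density $f$. Let $F_n$ be the mixture of the Erlang laws of shape $j$ and rate $n$, with weights $\int_{(j-1)/n}^{j/n}f$. The density of $F_n$ tends to $f$ pointwise, and $\int e^{x/L}F_n(dx)\to\int e^{x/L}f(x)\,dx$. Scheffé's lemma finishes the proof. ∎

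**Proof of Theorem 3.4.** By Lemma 3.1, choose first $L$ and then $F$ so that $\Delta_1=F-B_L$ and $\Delta_2=G-B_L$ both have norm below $\delta/(4R)$.

By Proposition 3.3, the function $z\mapsto\Psi_t(1-z,z)$ is holomorphic on a neighbourhood of $\{|z|\le R\}$. It equals $\psi_{(1-z)F+zG}(t)$ on $[0,1]$. On the disc it is bounded by $C((1+t)^{-p}+b_G(t))^d$, where $C$ may now depend on $L$ and $R$.

Cauchy's estimates bound $|\theta_n(t)|$ by $R^{-n}$ times this quantity, which gives (6). For power-like $G$, take $p$ large and apply Lemmas 2.1 and 2.2 to obtain (7). ∎

**Proof of formula (8).** For small $z$, the proof of Proposition 3.3 applies to finitely many perturbations. It also allows any representation by marks whose light part is finite and whose heavy part has a finite first moment.

Represent $E_y-F$ by a unit mass at the mark $E_y$, which is light if $y\le L$, minus the representation of $F=B_L+\Delta_1$. Let $V^{(y)}$ be the resulting kernel. Then $G-F$ has the bounded kernel $V=\int V^{(y)}\eta(dy)$.

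With $Q=(I-V_1)^{-1}$, (15) gives $\theta_n(t)=\pi_0Q(VQ)^n\mathbf 1\{w>t\}$. Likewise, the mixed derivative in (8) is the sum, over all orderings of $y_1,\dots,y_n$, of
$$\pi_0QV^{(y_1)}Q\cdots V^{(y_n)}Q\,\mathbf 1\{w>t\}.$$
Integration proves (8). ∎

**Proof of Theorem 3.5.** Choose $L$ with $\|G-B_L\|_L<\delta/2$ and $\|\Delta\|_L<\infty$. Apply Proposition 3.3 with $\Delta_1=G-B_L$, $\Delta_2=\Delta$ and $z_1=1$. The last assertion follows from Lemmas 2.1 and 2.2. ∎

**Proof of Corollary 3.6.** In case (b), apply Theorem 3.5 to the law at $v_0$, with $\Delta=F_h-F_p$. This law is admissible, because a phase-type density is continuous and positive on $(0,\infty)$. It is power-like if $F_h$ is.

In case (a), we add customers with zero service time, as is done in [18]. They do not affect the other customers, and a customer's delay does not depend on its own service time. So the queue with rate $v$ has the same delay law as the queue with rate $2v_0$ and service-time law
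$$\tfrac12(G+\delta_0)+\frac{v-v_0}{2v_0}\,(G-\delta_0).$$
Theorem 3.5 applies again. The bounds on the derivatives are Cauchy's estimates. ∎

### B.3 Tail estimates and examples

**Proof of Lemma 2.1.** The doubling condition gives an $a>0$ with $I_G(vt)\le Cv^{-a}I_G(t)$ for $0<v\le1$. In particular, $I_G(t)\ge\kappa(1+t)^{-a}$. Since $M$ has an exponential moment, (1) then gives
$$\int ye^{-t/y}\eta(dy)\le CI_G(t).$$
Moreover, $\varphi_t(y)\le ep\int_0^1v^{p-1}e^{-vt/y}\,dv$. Hence, for $p>a$,
$$b_G(t)\le C\int_0^1v^{p-1}I_G(vt)\,dv\le CI_G(t).\qquad∎$$

**Proof of Lemma 2.2.** We adapt the big-jump argument of [8]. In the stationary queue, let customer $-n$ arrive at time $-T_n$ with service time $S_n$, and let customer $0$ arrive at time $0$. Put $n_t=\lceil C_1(1+t)\rceil$ and $\gamma'=\min(1,\gamma/(4c))$. Consider three independent events.

1. $T_n\le(1+\gamma')n/\lambda$ for all $n\ge n_t$.
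2. $\sum_{n\le n_t}(S_n\wedge\ell)\ge n_t(c-j+\gamma/2)/\lambda$.
3. Each residue class modulo $j$ contains an $n>n_t$ with $S_n>3n/\lambda$.

For large $C_1$, the first two have probability at least $1/2$. In each residue class, the sum of the probabilities $\bar G(3n/\lambda)$ over $n>n_t$ is at least $\frac{\lambda}{3j}I_G(3(n_t+j)/\lambda)$. So the third event has probability at least $\kappa\min\{1,I_G(C(1+t))\}^j$.

Suppose that all three events occur and that $W\le t$. The $j$ long jobs start no later than customer $-n_t$, and they end after time $n_t/\lambda>t$. So customers $-n_t,\dots,-1$ all start during $[-T_{n_t},t]$ on the other $c-j$ servers. This forces
$$n_t(c-j+\gamma/2)/\lambda\le(c-j)\big((1+\gamma')n_t/\lambda+t+\ell\big),$$
which is false for large $C_1$. Hence $W>t$ on the intersection of the three events.

The last assertion follows with $j=d$, since $\rho>c-d$. ∎

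**Proof of Remark 1.** A completely monotone density is a mixture of exponentials by Bernstein's theorem, and the part with $y\le1$ can be put into $M$.

For the second group, use $x^{-\alpha}=\Gamma(\alpha)^{-1}\int_0^\infty e^{-x/y}y^{-\alpha-1}dy$. Let $\eta$ have density $\sum_na_ny^{-\alpha_n-1}/\Gamma(\alpha_n)$ on $y>y_0$. This is positive if $y_0$ is large. Suppose that the series represents the tail and converges absolutely for $x\ge x_1$. Then the remainder has total variation at most $e^{-(x-x_1)/y_0}\sum_n|a_n|x_1^{-\alpha_n}$ on $(x,\infty)$.

For a lognormal variable $S$, the function $\xi\mapsto\mathbb ES^{i\xi}/\Gamma(1+i\xi)$ is entire and has Gaussian decay in horizontal strips. Mellin inversion gives a signed mixing measure on $(0,\infty)$ with all absolute moments finite. ∎

**Proof of Proposition 4.1.** Let $I$ be $I_G$ in case (a) and $I_{F_h}$ in case (b). Suppose that the claim fails on some neighbourhood of $v_0$.

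Where the load lies in $(k-1,k)$, Theorem 3.5 and Lemma 2.1 give $\psi_v=O(I^{c-k+1})$. So $q_t(v)=o(I(t)^{c-k})$ on an interval of values of $v$. By Lagrange interpolation, the same holds for every $v$.

Where the load lies in $(k,k+1)$, Lemma 2.2 gives $\psi_v\ge\kappa I^{c-k}$. There $q_t(v)/\psi_v(t)\to0$, a contradiction. ∎

**Proof of Proposition 4.2.** We use Theorem 2 of [7] and the remark that follows it. For two servers, renewal arrivals of rate $v$, load $1<\rho<2$, and a long-tailed, dominatedly varying $G$ with finite mean, it states that
$$\psi_v(t)\sim\frac v{2-\rho}\,I_G(\gamma t),\qquad\gamma=\frac\rho{\rho-1}.$$
Our $G$ satisfies these conditions. For large $x$ we have $I_G(x)=x^{1-\alpha}K(\log x)$, where $K$ is positive and has the same period $T$ as $K_0$. The function $K$ is nowhere analytic, because $I_G''$ is the density of $G$.

Along $t=e^{nT}$,
$$t^{\alpha-1}\psi_v(t)\to\frac v{2-\rho}\,\gamma^{1-\alpha}K(\log\gamma),$$
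and the limit is a nowhere analytic function of $v$. If the extensions existed, the left-hand sides would be uniformly bounded on a disc. Montel's theorem would then make the limit analytic near $v_0$. ∎
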